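\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\newcommand{\tr}{\mathrm{tr}\,}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\ct}{\mathrm{ct}}
\newcommand{\bk}{\mathbf k}
\newcommand{\sw}{\mathsf w}
\newcommand{\sy}{\mathsf y}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{dfn}[thm]{Definition}
\numberwithin{equation}{section}

\title{A Uniform Genus Expansion for Correlators of Jacobi Ensembles on a General Interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a fixed partition $\lambda$, Sushkov expanded the correlators $\langle\prod_j\tr X^{\lambda_j}\rangle$ of the Jacobi Unitary Ensemble on $[p,q]$ in terms of triple monotone Hurwitz numbers. We prove a version of this expansion that is uniform in $\lambda$ and holds for every Dyson index $2\theta>0$. For real parameters $c_A,c_B\ge1$, the coefficient of $N^{-d}$, $d\ge1$, in a connected correlator of total degree $n$ is at most $\rho^n(Cn)^d(1+n/d)^{d/2}$ in absolute value. Here $\rho$ is the spectral radius of the limiting law and $C$ depends only on $\theta$. For $N\ge Cn$ the remainder obeys the bound for the first omitted term, up to a factor $\exp(Cn^3/N^2)$. The expansion is therefore asymptotic for $n=o(N^{2/3})$. When both edges are soft, we find the large-degree asymptotics of every coefficient and show that the exponent $2/3$ and the factor $d^{-d/2}$ are optimal.
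\end{abstract}

\section{Introduction and main results}

\subsection{The Jacobi ensemble and correlators of large degree}

Fix $\theta>0$, real numbers $p<q$, and real numbers $c_A,c_B\ge1$. Put $\alpha=(c_A-1)N$ and $\beta=(c_B-1)N$. The Jacobi ensemble with Dyson index $2\theta$ is the law on $(p,q)^N$ with density proportional to
\begin{equation}\label{eq:density}
\prod_{i=1}^N(x_i-p)^{\theta(\alpha+1)-1}(q-x_i)^{\theta(\beta+1)-1}\prod_{i<j}|x_i-x_j|^{2\theta}.
\end{equation}
We write $X=\mathrm{diag}(x_1,\dots,x_N)$. The case $\theta=1$ is the Jacobi Unitary Ensemble on $[p,q]$.

\paragraph{Notation.}
We set $c=c_A+c_B$, $b=\theta^{-1}-1$ and $B=\max(1,\theta^{-1})$. Expectations are denoted by $\langle\,\cdot\,\rangle$ and joint cumulants by $\langle\,\cdot\,,\dots,\cdot\,\rangle^{\circ}$. A partition $\lambda$ has size $n$, length $\ell=\ell(\lambda)$ and centralizer order $z_\lambda$. The limiting eigenvalue law is supported on $[m-2r,m+2r]$, where
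\[
m=p+(q-p)\frac{c_A(c-1)+c_B}{c^2},\qquad r=(q-p)\frac{\sqrt{c_Ac_B(c-1)}}{c^2}.
\]
Its spectral radius is $\rho=|m|+2r$.

\medskip
We study the connected correlators and their Laurent expansions at $N=\infty$:
\begin{equation}\label{eq:kappa}
\kappa_\lambda:=\theta^{\ell-1}\bigl\langle\tr X^{\lambda_1},\dots,\tr X^{\lambda_\ell}\bigr\rangle^{\circ}=\sum_{d\ge\ell-2}N^{-d}H_d(\lambda).
\end{equation}
The genus $g\in\frac12\mathbb Z_{\ge0}$ of a term is defined by $d=2g-2+\ell$.

\begin{dfn}
For $\lambda,\mu,\nu\vdash n$, put $k=2g-2-n+\ell(\lambda)+\ell(\mu)+\ell(\nu)$. The connected triple monotone Hurwitz number $h_g^\circ(\lambda,\mu,\nu)$ counts the tuples $(w,w',\tau_1,\dots,\tau_k)$ that generate a transitive subgroup of $\mathfrak S_n$ and satisfy two conditions:
\begin{enumerate}
\item $w$, $w'$ and $ww'\tau_1\cdots\tau_k$ have cycle types $\mu$, $\nu$ and $\lambda$;
\item the $\tau_i$ are transpositions whose larger entries increase weakly with $i$.
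\end{enumerate}
\end{dfn}

Sushkov \cite[Theorem 1.4]{Su} found the coefficients for $\theta=1$, building on the case $[0,1]$ due to Gisonni, Grava and Ruzza \cite{GGR}. After taking the logarithm of the partition function, his theorem reads
\begin{equation}\label{eq:sushkov}
H_{2g-2+\ell}(\lambda)=\frac{(-1)^nz_\lambda}{n!}\sum_{\mu,\nu\vdash n}\frac{\prod_i(c_Aq^{\nu_i}+c_Bp^{\nu_i})}{(-c)^{2g-2+\ell+\ell(\mu)+\ell(\nu)}}\,h^\circ_g(\lambda,\mu,\nu).
\end{equation}
For general $\theta$ there is a similar formula with $b$-Hurwitz numbers, given in \eqref{eq:bH} below.

These are statements about a fixed $\lambda$. The sum \eqref{eq:sushkov} alternates in sign, and even the growth rate $\rho^n$ is not visible in it. Our main result controls the expansion for all $\lambda$ at once.

\begin{thm}\label{thm:main}
For every $\theta>0$ there is a constant $C$, depending only on $\theta$, such that the following holds for all $p<q$, all $c_A,c_B\ge1$, all $\lambda\vdash n$ and all $d\ge1$.
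\begin{enumerate}
\item[(a)] The coefficients satisfy
\[
|H_d(\lambda)|\le\rho^n\,(Cn)^d\Bigl(1+\frac nd\Bigr)^{d/2}.
\]
\item[(b)] For every integer $N\ge Cn$, the series \eqref{eq:kappa} converges to $\kappa_\lambda$, and
\[
\Bigl|\kappa_\lambda-\sum_{j<d}N^{-j}H_j(\lambda)\Bigr|\le\rho^n\Bigl(\frac{Cn}N\Bigr)^d\Bigl(1+\frac nd\Bigr)^{d/2}\exp\Bigl(\frac{Cn^3}{N^2}\Bigr).
\]
\end{enumerate}
\end{thm}

Thus the effective expansion parameter is $n^{3/2}/N$, and the expansion is asymptotic whenever $n=o(N^{2/3})$. The constant does not depend on the number of traces or on $p,q,c_A,c_B$, so all of these may vary with $N$. The corresponding statement for the ordinary correlators of \cite{Su} is Corollary~\ref{cor:ordinary}.

\subsection{The edge regime and sharpness of the estimates}

Put $x_\pm=m\pm2r$ and
\[
\sigma_\pm=\frac{(x_\pm-p)(q-x_\pm)}{c\,r^2}.
\]
Both numbers are positive exactly when $c_A,c_B>1$, that is, when both edges are soft. Replacing $X$ by $-X$ if necessary, we may assume that $m\ge0$. Let $\epsilon=0$ if $m>0$, and $\epsilon=(-1)^n$ if $m=0$.

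Let $\mathfrak a_1>\mathfrak a_2>\cdots$ be the Airy$_{2\theta}$ point process. Define
\[
Z(t)=\sum_ie^{t\mathfrak a_i},\qquad \mathcal K(t_1,\dots,t_\ell)=\theta^{\ell-1}\langle Z(t_1),\dots,Z(t_\ell)\rangle^\circ .
\]

\begin{thm}\label{thm:edge}
For each $\ell\ge1$ there are functions $\mathcal A_d$, $d\ge\ell-2$, on $(0,\infty)^\ell$, homogeneous of degree $3d/2$ and depending only on $\theta$, with the following properties. Fix $p<q$ and $c_A,c_B>1$ with $m\ge0$. Let $\Lambda\to\infty$ and $r\lambda_j/(\rho\Lambda)\to t_j>0$ for $j=1,\dots,\ell$.
\begin{enumerate}
\item[(a)] For each fixed $d$,
\[
H_d(\lambda)=\rho^n\Lambda^{3d/2}\bigl[(\sigma_+^d+\epsilon\,\sigma_-^d)\,\mathcal A_d(t)+o(1)\bigr].
\]
\item[(b)] The series $\sum_d\mathcal A_d(t)$ converges absolutely to $\mathcal K(t)$. If $\Lambda=(N/\sigma_+)^{2/3}$, then
\[
\rho^{-n}\kappa_\lambda=\mathcal K(t)+\epsilon\,\mathcal K\bigl((\sigma_-/\sigma_+)^{2/3}t\bigr)+o(1).
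\]
\item[(c)] We have $\mathcal A_d(t)\ne0$ unless $\theta=1$ and $d-\ell$ is odd. For $\ell=1$ and integers $g\ge0$,
\[
\mathcal A_{2g-1}(t)\ge\frac{t^{3g-3/2}}{2\sqrt\pi\,(12\theta)^g\,g!}.
\]
\end{enumerate}
\end{thm}

By (a) and (c), at the scale $\lambda_j\asymp N^{2/3}$ infinitely many terms of \eqref{eq:kappa} have the same order $\rho^n$ (for $m=0$, take $n$ even). So the range $n=o(N^{2/3})$ cannot be enlarged. The inequality in (c) shows that the factor $d^{-d/2}$ in Theorem~\ref{thm:main}(a) is optimal up to the value of $C$.

For $\theta=1$ and $2g-2+\ell>0$, Okounkov's formula \cite{Ok2} identifies the homogeneous components of $\mathcal K$:
\[
\mathcal A_{2g-2+\ell}(t)=\frac{2^{g-1}}{\pi^{\ell/2}}\sum_{a_1+\dots+a_\ell=3g-3+\ell}\ \prod_jt_j^{a_j+1/2}\int_{\overline{\mathcal M}_{g,\ell}}\psi_1^{a_1}\cdots\psi_\ell^{a_\ell}.
\]
Hence the alternating Hurwitz sums \eqref{eq:sushkov}, once rescaled, converge to the generating polynomials of the Witten--Kontsevich numbers.

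\subsection{Motivation, earlier work and the plan of the paper}

The motivation given in \cite{Su} is a Jacobi analogue of Okounkov's argument \cite{Ok1}. That argument uses traces of degree $N^{2/3}$ and needs a bound that can be summed over the genus. Theorems~\ref{thm:main} and~\ref{thm:edge} provide this input on the random matrix side.

For fixed $\lambda$ and general $\theta$, the Hurwitz expansion on $[0,1]$ is due to Ruzza \cite{Ru}. Its transfer to $[p,q]$ in Section~\ref{subs:jack} is a short consequence of known formulas. Expansions for fixed analytic test functions were proved by Borot and Guionnet \cite{BG}, and the Jacobi loop equations were worked out in \cite{FRW}. Factorial bounds for topological recursion are proved in \cite{BEG}. Expansions of smooth multi-trace statistics of Gaussian and Haar matrices are obtained in \cite{CN}.

Traces of large degree were analysed for Wigner and sample covariance matrices by Soshnikov \cite{So} and by Feldheim and Sodin \cite{FS}, and for the Gaussian ensemble with general $\theta$ by Gorin and Shkolnikov \cite{GS}. The Airy limit of the extreme Jacobi eigenvalues is known \cite{HM}. Xu \cite{Xu} recently obtained a convergent topological expansion of the Airy Laplace transform from Jack processes. The new content of the present paper is the finite-$N$ estimate of Theorem~\ref{thm:main}, uniform in the degree, the genus, the number of traces and the parameters, together with its sharpness. We know of no earlier estimate of this kind for the Jacobi ensemble, even for $\theta=1$.

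Several ideas in the proof are borrowed. The use of Chebyshev polynomials to diagonalize fluctuations goes back to Johansson \cite{Jo}; see \cite{DP} for the Jacobi case. Passing from Chebyshev polynomials to powers by a random walk is the device of \cite{FS}. In the Gaussian case our recursions are of the type found for lattice points and volumes of moduli spaces by Norbury \cite{No} for $\theta=1$, and in \cite{CGGO} for general $\theta$.

\paragraph{Plan of the paper.}
Section~\ref{sec:prelim} introduces Jack and Chebyshev polynomials. Section~\ref{sec:proof} proves Theorem~\ref{thm:main}, and Section~\ref{sec:cor} draws consequences from it. Section~\ref{sec:edge} proves Theorem~\ref{thm:edge}. Section~\ref{sec:concl} lists what remains open.

\section{Preliminaries}\label{sec:prelim}

Jack polynomials show that the series \eqref{eq:kappa} converges and identify its coefficients. Chebyshev polynomials will be used to estimate these coefficients.

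\subsection{Jack polynomials and $b$-Hurwitz numbers}\label{subs:jack}

Let $J_\mu$ be the Jack function with parameter $1/\theta$ in the integral normalization, and let $j_\mu$ be its squared norm \cite[VI.10]{Ma}. We regard $J_\mu$ as a polynomial in the power sums $\mathbf t=(t_1,t_2,\dots)$. For a box $\square=(i,j)$ put $\ct(\square)=(j-1)/\theta-(i-1)$, and let $(y)_\mu=\prod_{\square\in\mu}(y+\ct(\square))$. Then $J_\mu(1^L)=(L)_\mu$.

We use two known results. The first is Kadell's integral \cite{Ka}, in the form of \cite[Lemma 2.4]{Ru}: for $(p,q)=(0,1)$ and $\ell(\nu)\le N$,
\begin{equation}\label{eq:kadell}
\langle J_\nu(X)\rangle=\frac{(N)_\nu\,(c_AN)_\nu}{(cN)_\nu}.
\end{equation}
The second is the binomial formula \cite{OO}: for $y=(y_1,\dots,y_L)$ and $\ell(\mu)\le L$,
\begin{equation}\label{eq:binom}
\frac{J_\mu(p+(q-p)y)}{(L)_\mu}=\sum_{\nu\subseteq\mu}\binom\mu\nu p^{|\mu|-|\nu|}(q-p)^{|\nu|}\frac{J_\nu(y)}{(L)_\nu},
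\end{equation}
where the coefficients $\binom\mu\nu$ do not depend on $L$.

\begin{lemma}\label{lem:jack}
Let $t^*_k=N(c_Aq^k+c_Bp^k)$. If $\mu\vdash n$ and $cN>n-1$, then
\[
\langle J_\mu(X)\rangle=\frac{(N)_\mu}{(cN)_\mu}\,J_\mu(\mathbf t^*).
\]
\end{lemma}
\begin{proof}
If $\ell(\mu)>N$, both sides vanish. Otherwise, \eqref{eq:binom} with $L=N$ and \eqref{eq:kadell} give
\[
\frac{\langle J_\mu(X)\rangle}{(N)_\mu}=\sum_{\nu\subseteq\mu}\binom\mu\nu p^{|\mu|-|\nu|}(q-p)^{|\nu|}\frac{(c_AN)_\nu}{(cN)_\nu}.
\]
Suppose that $c_AN$ and $c_BN$ are integers. Then this sum is \eqref{eq:binom} with $L=cN$ and $y=(1^{c_AN},0^{c_BN})$, so it equals $J_\mu(\mathbf t^*)/(cN)_\mu$. Both expressions are rational in $c_AN$ and $c_BN$, so they agree in general.
\end{proof}

Since $|\ct(\square)|\le B(n-1)$, we obtain the following fact.
\begin{quote}
(R) Every correlator of total degree at most $n$, connected or not, is given for $cN>B(n-1)$ by a rational function of $N$. In this range its Laurent series at infinity converges to it.
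\end{quote}

Following Chapuy and Do{\l}\k{e}ga \cite{CD}, define the connected $b$-Hurwitz numbers $\mathcal H_k(\lambda,\nu)$ by
\[
\frac1\theta\log\sum_\mu\frac{J_\mu(\mathbf t)J_\mu(\mathbf t')}{j_\mu}\prod_{\square\in\mu}\frac{1+\hbar\,\ct(\square)}{1+\hbar\,\ct(\square)/c}=\sum_{k,\lambda,\nu}\hbar^k\,\mathcal H_k(\lambda,\nu)\,t_\lambda t'_\nu .
\]
The Cauchy identity states that $\exp(\theta\sum_kt_k\tr X^k/k)=\sum_\mu J_\mu(\mathbf t)J_\mu(X)/j_\mu$. Averaging it by Lemma~\ref{lem:jack} and taking logarithms gives
\begin{equation}\label{eq:bH}
H_d(\lambda)=\frac{z_\lambda}{c^n}\sum_{\nu\vdash n}\mathcal H_{d+\ell(\nu)}(\lambda,\nu)\prod_i(c_Aq^{\nu_i}+c_Bp^{\nu_i}).
\end{equation}

\subsection{Chebyshev polynomials and the limiting law}

We change variables by $x=m+r\xi$ and $\xi=z+z^{-1}$, and we set
\[
T_k(\xi)=z^k+z^{-k},\qquad U_{k-1}(\xi)=\frac{z^k-z^{-k}}{z-z^{-1}}.
\]
For a polynomial $f$, let $[f]_a$ be the coefficient of $z^a$ in $f$, so that $f=[f]_0+\sum_{a\ge1}[f]_aT_a$. Put $Df(\xi,\xi')=(f(\xi)-f(\xi'))/(\xi-\xi')$. We use the standard identities
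\begin{gather*}
T_k=U_k-U_{k-2},\qquad T_k'=kU_{k-1},\qquad \xi U_{k-1}=U_k+U_{k-2},\\
DU_{k-1}=\sum_{i+i'=k-2}U_i(\xi)U_{i'}(\xi').
\end{gather*}
The $U_k$ are orthonormal for the semicircle law $\mathsf s(\dif\xi)=\sqrt{4-\xi^2}\,\dif\xi/2\pi$.

Introduce
\[
u=\sqrt{\frac{c_A}{c_B(c-1)}}\in(0,1],\qquad v=-\sqrt{\frac{c_B}{c_A(c-1)}}\in[-1,0).
\]
Then $q=m+r(u+u^{-1})$, $p=m+r(v+v^{-1})$ and $uv=-1/(c-1)$. Hence
\[
\sigma(\xi):=\frac{(x-p)(q-x)}{c\,r^2}=\frac{(1-u\xi+u^2)(1-v\xi+v^2)}{1-uv}.
\]
This polynomial has leading coefficient $-1/c$, and $\sigma(\pm2)=\sigma_\pm\in[0,4]$.

Let $W(\xi)$ be the one-particle weight in \eqref{eq:density}. From $(c_A-1)v=(v^2-1)/(u-v)$ and $(c_B-1)u=(1-u^2)/(u-v)$ we get
\begin{equation}\label{eq:pearson}
\frac{(\sigma W)'}{W}=\theta(\sigma'+N\psi),\qquad \psi(\xi)=\frac{2(u+v)-(1+uv)\xi}{1-uv}.
\end{equation}

The limiting law in the variable $\xi$ is $\sw=\mathsf s/\sigma$. Its moments are
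\begin{equation}\label{eq:wmom}
\sw(U_k)=\eta_k:=\sum_{i=0}^ku^iv^{k-i}.
\end{equation}
Indeed, for $|u|,|v|<1$, the identities $(1-u\xi+u^2)^{-1}=\sum_au^aU_a$ and $U_aU_{a'}=\sum_{i\le\min(a,a')}U_{a+a'-2i}$ give $1/\sigma=\sum_k\eta_kU_k$. The cases $u=1$ and $v=-1$ follow by dominated convergence. In particular, $\sw$ has mass $1$ and mean $u+v$.

Finally, expand at $z=\infty$:
\[
\Omega(z):=\frac{\sigma(\xi)}{(z-z^{-1})^2}=-\frac1c+\frac{\sigma_+}{4(\xi-2)}-\frac{\sigma_-}{4(\xi+2)}=\sum_{i\in\mathbb Z}\omega(i)z^{-i}.
\]
Here $\omega(i)=0$ for $i<0$, and
\begin{equation}\label{eq:omega}
\omega(0)=-\frac1c,\qquad \omega(i)=\frac i4\bigl(\sigma_++(-1)^i\sigma_-\bigr)\quad(i\ge1).
\end{equation}
For positive integers $k,j,a$ we define
\begin{align*}
Q_k(a)&=(k-1)\,\omega(k-a)-2\sum_{i\ge1}\omega(k-a-2i),\\
R_{k,j}(a)&=j\bigl[\omega(k+j-a)-\omega(|k-j|-a)\bigr].
\end{align*}
With the notation $y_+=\max(y,0)$, formula \eqref{eq:omega} gives
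\begin{equation}\label{eq:kernels}
\begin{gathered}
|\omega(i)|\le2(i+1)_+,\qquad |Q_k(a)|\le4k\,(k+1-a)_+,\\
|R_{k,j}(a)|\le4j\,(k+j+1-a)_+ .
\end{gathered}
\end{equation}
These bounds contain no parameter of the ensemble. This is the source of the uniformity in Theorem~\ref{thm:main}.

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

We proceed in three steps. In Section~\ref{subs:rec} we derive a recursion for the cumulants of Chebyshev polynomials. In Section~\ref{subs:maj} we bound its solution by an explicit majorant. In Section~\ref{subs:pow} we return to powers of $X$ and sum the series. The indices $a,a'$ always run over the positive integers.

\subsection{Reduction to a recursion for Chebyshev cumulants}\label{subs:rec}

Let $\mathsf L=\sum_i\delta_{\xi_i}$, $\sy=\mathsf L-N\sw$ and $Y_k=\sy(T_k)$. Since $\sy(1)=0$, we have $\sy(f)=\sum_a[f]_aY_a$ for every polynomial $f$.

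\begin{lemma}\label{lem:loop}
For $k\ge1$ and every polynomial $F$ in $Y_1,Y_2,\dots$,
\begin{align*}
N\langle Y_kF\rangle={}&\Bigl\langle F\Bigl(\sum_{a,a'}\omega(k-a-a')Y_aY_{a'}+b\sum_aQ_k(a)Y_a+bN\mathbf 1_{k\ \mathrm{even}}\Bigr)\Bigr\rangle\\
&+\frac1\theta\sum_j\Bigl\langle\frac{\partial F}{\partial Y_j}\Bigl(\sum_aR_{k,j}(a)Y_a+Nk\,\delta_{kj}\Bigr)\Bigr\rangle .
\end{align*}
\end{lemma}
\begin{proof}
Put $f=U_{k-1}$. Multiply the density by $\sigma(\xi_i)f(\xi_i)F$, differentiate in $\xi_i$, integrate, and sum over $i$. There are no boundary terms, because $\sigma W$ vanishes at the endpoints and the density vanishes at collisions. We use \eqref{eq:pearson} and
\[
2\sum_{i\ne j}\frac{(\sigma f)(\xi_i)}{\xi_i-\xi_j}=\mathsf L^{\otimes2}(D(\sigma f))-\mathsf L((\sigma f)').
\]
After division by $\theta$ the result is
\begin{equation}\label{eq:ibp}
\Bigl\langle F\bigl(\mathsf L^{\otimes2}(D(\sigma f))+N\mathsf L(\psi f)+b\,\mathsf L(\sigma f')\bigr)+\frac1\theta\sum_j\frac{\partial F}{\partial Y_j}\mathsf L(\sigma fT_j')\Bigr\rangle=0 .
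\end{equation}

Substitute $\mathsf L=N\sw+\sy$ and set $\Xi(\xi)=2\int D(\sigma f)(\xi,\xi')\,\sw(\dif\xi')+\psi f(\xi)$. Then
\[
\mathsf L^{\otimes2}(D(\sigma f))+N\mathsf L(\psi f)=\tfrac12N^2\,\sw(\Xi+\psi f)+N\sy(\Xi)+\sy^{\otimes2}(D(\sigma f)).
\]
Since $\sw$ has mean $u+v$, we have $2\int D\sigma(\xi,\xi')\,\sw(\dif\xi')+\psi(\xi)=-\xi$. Together with $D(\sigma f)=f(\xi)D\sigma+\sigma(\xi')Df$ and $\sigma\sw=\mathsf s$, this gives
\[
\Xi=-\xi U_{k-1}+2U_{k-2}=-T_k .
\]
By \eqref{eq:wmom} and $(u+v)\eta_{k-1}=\eta_k+uv\,\eta_{k-2}$, we have $\sw(\psi f)=\eta_k-\eta_{k-2}=\sw(T_k)$. So the $N^2$ term vanishes, and the $N$ term is $-NY_k$.

For any polynomial $h$, the coefficient of $z^az'^{a'}$ in $Dh$ equals the coefficient of $z^{a+a'}$ in the expansion of $h/(z-z^{-1})$ at infinity. It suffices to check this for $h=U_{j-1}$. In that case both coefficients equal $(j-a-a')/2$ if this is a positive integer, and both vanish otherwise. Now
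\begin{align*}
\sigma f/(z-z^{-1})&=\Omega\cdot(z^k-z^{-k}),\\
\sigma f'&=\Omega\cdot\Bigl[k(z^k+z^{-k})-(z^k-z^{-k})\Bigl(1+2\sum_{i\ge1}z^{-2i}\Bigr)\Bigr],\\
\sigma fT_j'&=j\,\Omega\cdot(z^k-z^{-k})(z^j-z^{-j}).
\end{align*}
Extracting positive powers of $z$ gives the kernels $\omega(k-a-a')$, $Q_k(a)$ and $R_{k,j}(a)$, respectively. Finally, $\sw(\sigma f')=\mathsf s(U'_{k-1})=\mathbf 1_{k\ \mathrm{even}}$ and $\sw(\sigma fT_j')=k\delta_{kj}$. Inserting all this into \eqref{eq:ibp} proves the lemma.
\end{proof}

For $\bk=(k_1,\dots,k_\ell)$ write $K=k_1+\dots+k_\ell$. By (R), the moment $\langle Y_{k_1}\cdots Y_{k_\ell}\rangle$ is rational in $N$ for large $N$. We claim that it is bounded as $N\to\infty$.

Assume this for all total indices smaller than $K$. Suppose that the largest growth order among the moments of total index $K$ is $N^h$ with $h\ge1$. In Lemma~\ref{lem:loop} the right-hand side contains moments of total index at most $K$, and the factor $N$ multiplies only moments of smaller index. For a moment of largest order, the two sides would thus have orders $N^{h+1}$ and $O(N^h)$. This contradiction proves the claim.

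We may therefore write
\[
\theta^{\ell-1}\langle Y_{k_1},\dots,Y_{k_\ell}\rangle^\circ=\sum_{d\ge0}N^{-d}A_d(\bk).
\]
Apply Lemma~\ref{lem:loop} to the formal series $F=\exp\sum_jt_jY_j$, divide by $\langle F\rangle$, and compare coefficients. This gives
\begin{equation}\label{eq:A0}
A_0(k)=b\,\mathbf 1_{k\ \mathrm{even}},\qquad A_0(k,j)=k\,\delta_{kj},\qquad A_0(\bk)=0\quad(\ell\ge3).
\end{equation}
For $d\ge1$, with $k=k_1$ and the labelled list $I=(k_2,\dots,k_\ell)$, it gives
\begin{equation}\label{eq:rec}
\begin{aligned}
A_d(k,I)={}&\theta^{-1}\sum_{a,a'}\omega(k-a-a')\,A_{d-1}(a,a',I)&&\text{(i)}\\
&+b\sum_aQ_k(a)\,A_{d-1}(a,I)&&\text{(ii)}\\
&+\sum_{j=2}^\ell\sum_aR_{k,k_j}(a)\,A_{d-1}(a,I\setminus k_j)&&\text{(iii)}\\
&+\sum_{a,a'}\omega(k-a-a')\sum_{\substack{d_1+d_2=d-1\\I_1\sqcup I_2=I}}A_{d_1}(a,I_1)A_{d_2}(a',I_2).&&\text{(iv)}
\end{aligned}
\end{equation}
Induction on $d$ shows that
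\begin{equation}\label{eq:vanish}
A_d(\bk)=0\qquad\text{if }\ell>d+2 .
\end{equation}

\subsection{A majorant for the recursion}\label{subs:maj}

Put
\[
M_j(K)=\binom{K-1+j}{j},\qquad \Phi_d(K)=\frac{K^dM_{2d}(K)}{d+1}.
\]
Summing twice along Pascal's triangle, and using Vandermonde's identity, we have
\begin{equation}\label{eq:M}
\sum_{s=1}^K(K+1-s)M_j(s)=M_{j+2}(K),\qquad M_i(K_1)M_j(K_2)\le M_{i+j}(K_1+K_2).
\end{equation}

\begin{lemma}\label{lem:maj}
Let $C_0=68B^2$. For all $d\ge1$, all $\ell\ge1$ and all $\bk$,
\[
|A_d(\bk)|\le C_0^{\,d}\,\Phi_d(K).
\]
\end{lemma}
\begin{proof}
Note that $\theta^{-1}\le B$ and $|b|\le B$. We use \eqref{eq:kernels} throughout.

Let $d=1$, and insert \eqref{eq:A0} into \eqref{eq:rec}. For $\ell=1$, the terms (i), (ii), (iv) are bounded by $2BK^3$, $4B^2K^3$, $2B^2K^3$. For $\ell=2$, each of (ii), (iii), (iv) is bounded by $4BK^3$. For $\ell=3$, the terms (iii), (iv) are bounded by $8K^3$, $4K^3$. All other terms vanish. Since $\Phi_1(K)\ge K^3/4$, we get $|A_1(\bk)|\le48B^2\Phi_1(K)$.

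Now let $d\ge2$, and assume the bound for smaller positive $d$. By \eqref{eq:M}, for every $J\ge0$,
\begin{equation}\label{eq:star}
\sum_{a}(K-J+1-a)_+\,\Phi_{d-1}(a+J)\le\frac{K^{d-1}}d\,M_{2d}(K)\le\frac2K\,\Phi_d(K).
\end{equation}
We measure each contribution to \eqref{eq:rec} in units of $C_0^{\,d-1}\Phi_d(K)$.

\begin{itemize}
\item In (i), each value of $a+a'$ arises from at most $K$ pairs. By \eqref{eq:star} with $J=K-k$, the contribution is at most $4B$.
\item The term (ii) contributes at most $4Bk\cdot2/K\le8B$.
\item For (iii) we take $J=K-k-k_j$. The contribution is at most $\sum_j4k_j\cdot2/K\le8$.
\item Consider the terms of (iv) with $d_1=0$ and $I_1=\varnothing$. Here $|A_0(a)|\le B$, and $a$ takes at most $k$ values. Together with the mirror terms they contribute at most $2\cdot2Bk\cdot2/K\le8B$.
\item Consider the terms of (iv) with $d_1=0$ and $I_1=(k_j)$. Here $a=k_j$, and we use \eqref{eq:star} with $J=K-k-k_j$. Together with the mirror terms they contribute at most $2\sum_j2k_j\cdot2/K\le8$.
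\end{itemize}

There remain the terms of (iv) with $d_1,d_2\ge1$. Let $K_1$ and $K_2$ be the total indices of $(a,I_1)$ and $(a',I_2)$. Put $s=K_1+K_2$ and $y=K_1/s$. Then $k+1-a-a'=K+1-s$, and \eqref{eq:M} gives
\[
\Phi_{d_1}(K_1)\Phi_{d_2}(K_2)\le s^{d-1}M_{2d-2}(s)\,\frac{y^{d_1}(1-y)^{d_2}}{(d_1+1)(d_2+1)} .
\]

Fix $d_1,K_1,K_2$. A splitting $I=I_1\sqcup I_2$ then determines $a$ and $a'$. By \eqref{eq:vanish}, it contributes only if $I_i$ has at most $d_i+1$ entries for $i=1,2$. There are at most $\binom{d+1}{d_1+1}$ such splittings. To see this, enlarge $I$ to $d+1$ entries by adding dummies, and complete each $I_1$ by dummies to a subset of size $d_1+1$.

Since $(d_1+1)+(d_2+1)=d+1$, we have
\begin{align*}
\frac{1}{(d_1+1)(d_2+1)}\binom{d+1}{d_1+1}&=\binom{d-1}{d_1}\frac{d(d+1)}{(d_1+1)^2(d_2+1)^2}\\
&\le\binom{d-1}{d_1}\Bigl(\frac2{(d_1+1)^2}+\frac2{(d_2+1)^2}\Bigr).
\end{align*}
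After multiplication by $y^{d_1}(1-y)^{d_2}$ and summation over $d_1$, this is at most $2\phi(y)+2\phi(1-y)$, where
\[
\phi(y)=\sum_{i=0}^{d-1}\binom{d-1}i\frac{y^i(1-y)^{d-1-i}}{(i+1)^2}.
\]
The function $\phi$ is decreasing, being the mean of a decreasing function of a binomial variable. Also $\int_0^1\phi=d^{-1}\sum_{i=1}^di^{-2}\le2/d$. Hence the sum of $2\phi(y)+2\phi(1-y)$ over $K_1=1,\dots,s-1$ is at most $8s/d$. The remaining terms of (iv) are thus bounded by
\[
C_0^{\,d-1}\sum_{s\le K}2(K+1-s)\,\frac{8s^d}d\,M_{2d-2}(s)\le32\,C_0^{\,d-1}\Phi_d(K).
\]
The six contributions add up to at most $20B+48\le C_0$, which completes the induction.
\end{proof}

\subsection{From Chebyshev polynomials to powers}\label{subs:pow}

Let $S_k$ be the random walk whose steps are $-1,0,1$ with probabilities $r/\rho$, $|m|/\rho$, $r/\rho$. Since $x=m+rz+rz^{-1}$, we have
\[
\bigl|[x^k]_a\bigr|=\rho^k\,\mathbb P(S_k=a),
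\]
and $[x^k]_a\ge0$ if $m\ge0$. By multilinearity of cumulants,
\begin{equation}\label{eq:HA}
H_{-1}((n))=\sw(x^n),\qquad H_d(\lambda)=\sum_{\bk}A_d(\bk)\prod_{j=1}^\ell[x^{\lambda_j}]_{k_j}\quad(d\ge0).
\end{equation}
In particular, \eqref{eq:vanish} confirms that the series \eqref{eq:kappa} starts at $d=\ell-2$.

The bound in Lemma~\ref{lem:maj} depends on $\bk$ only through $K$. A sum of independent copies of $S_{\lambda_1},\dots,S_{\lambda_\ell}$ has the law of $S_n$. Therefore, for $d\ge1$,
\[
|H_d(\lambda)|\le\rho^nC_0^{\,d}\sum_{K\ge1}\mathbb P(S_n=K)\,K^dM_{2d}(K).
\]
The number of traces no longer appears.

From $\binom Lj\le(eL/j)^j$ we get $M_{2d}(K)\le(2e)^{2d}\bigl(1+(K/2d)^{2d}\bigr)$. We also have $|S_n|\le n$. Moreover, the bound $\mathbb E\,e^{t|S_n|}\le2e^{nt^2/2}$ at $t=\sqrt{3d/n}$ gives $\mathbb E|S_n|^{3d}\le(3nd)^{3d/2}$. With $C_1=40C_0$ we obtain
\begin{equation}\label{eq:Hbound}
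\begin{aligned}
|H_d(\lambda)|&\le\rho^n(4e^2C_0)^d\Bigl(n^d+\frac{(3nd)^{3d/2}}{(2d)^{2d}}\Bigr)\\
&\le\rho^n(C_1n)^d\bigl(1+(n/d)^{d/2}\bigr).
\end{aligned}
\end{equation}
This proves (a) for any $C\ge2C_1$.

Take $C=2C_1^2$, let $N\ge Cn$, and put $\zeta=n^{3/2}/N$. By (R), the series \eqref{eq:kappa} converges to $\kappa_\lambda$. For $j\ge d$ we have $j^j\ge d^d(j-d)!$. For $y\ge0$ we have $\sum_iy^i/\sqrt{i!}\le2e^{2y^2}$, because $(2y)^i/\sqrt{i!}\le e^{2y^2}$. Hence \eqref{eq:Hbound} gives
\begin{align*}
\rho^{-n}\sum_{j\ge d}N^{-j}|H_j(\lambda)|&\le2\Bigl(\frac{C_1n}N\Bigr)^d+2\,\frac{(C_1\zeta)^d}{d^{d/2}}\,e^{2C_1^2\zeta^2}\\
&\le\Bigl(\frac{Cn}N\Bigr)^d\Bigl(1+\frac nd\Bigr)^{d/2}e^{C\zeta^2}.
\end{align*}
This is (b), and Theorem~\ref{thm:main} is proved. \qed

\section{Corollaries and special cases of Theorem \ref{thm:main}}\label{sec:cor}

\subsection{Ordinary correlators}

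Write $\langle\prod_j\tr X^{\lambda_j}\rangle=\sum_{i\ge0}N^{\ell-i}E_i(\lambda)$. For $\theta=1$ this is exactly the expansion in \cite[Theorem 1.4]{Su}, with $i=2g-2+2\ell$.

\begin{cor}\label{cor:ordinary}
Fix $\theta>0$, $p<q$, $c_A,c_B>1$, integers $\ell,h\ge1$, and $L>0$. There is a constant $C'$ such that, for all $N$ and all $\lambda$ of length $\ell$ with $n\le LN^{2/3}$,
\[
\Bigl|\Bigl\langle\prod_{j}\tr X^{\lambda_j}\Bigr\rangle-\sum_{i<h}N^{\ell-i}E_i(\lambda)\Bigr|\le C'\Bigl(\frac{n^{3/2}}N\Bigr)^h\prod_{j=1}^\ell\frac{N\rho^{\lambda_j}}{\lambda_j^{3/2}} .
\]
\end{cor}
\begin{proof}
We first bound the two coefficients not covered by Theorem~\ref{thm:main}. Since $\sigma$ is bounded away from zero on $[-2,2]$, we have $\sw(x^k)=O(\rho^kk^{-3/2})$. Given the number of nonzero steps, $S_k$ is a simple random walk. So each of the values $-a,-a+2,\dots,a$ is at least as likely as $a$, and
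\begin{equation}\label{eq:unimodal}
a\,\mathbb P(S_k=a)\le1 .
\end{equation}
By \eqref{eq:A0} and \eqref{eq:HA}, this gives $|H_0(\lambda)|\le B\rho^n$.

Only finitely many admissible pairs $(N,\lambda)$ have $N<Cn$, so we may assume $N\ge Cn$. Put $\zeta=n^{3/2}/N\le L^{3/2}$. Consider the cumulant of any $\ell'$ of the traces, divided by the corresponding factors $N\rho^{\lambda_j}\lambda_j^{-3/2}$. By the bounds above and Theorem~\ref{thm:main}, its term with index $d$ is $O(\zeta^{d+\ell'})$, and so is the tail starting at this term. Now expand the moment as a sum over set partitions of products of cumulants. The products of terms with $\sum(d+\ell')=i$ add up to $N^{\ell-i}E_i(\lambda)$, and the claim follows.
\end{proof}

\subsection{Polynomial test functions}

For a polynomial $f$, put $\|f\|=\sum_{a\ge1}|[f]_a|$.

\begin{cor}
Let $f_1,\dots,f_\ell$ be polynomials whose degrees add up to $K\ge1$. Let $d\ge1$ and $N\ge2C_0K^3$. Then $\theta^{\ell-1}\langle\tr f_1(X),\dots,\tr f_\ell(X)\rangle^\circ$ differs from the sum of its terms $N^{-j}$ with $j<d$ by at most
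\[
2\,(C_0K^3/N)^d\prod_j\|f_j\| .
\]
\end{cor}
\begin{proof}
Use (R), Lemma~\ref{lem:maj} and $M_{2d}(K)\le K^{2d}$, and sum a geometric series.
\end{proof}

\subsection{The Laguerre and Gaussian ensembles}\label{subs:gauss}

Set $u=0$, and replace $1/c$ by $0$. Then \eqref{eq:pearson} defines a Laguerre weight if $-1\le v<0$, and the Gaussian weight $e^{-\theta N\xi^2/2}$ if $v=0$. Lemma~\ref{lem:loop} holds with the same proof. Now $\omega(0)=0$, so the lemma expresses each moment of the $Y_k$ through moments of smaller total index. These moments are therefore polynomials in $1/N$, which replaces (R). The rest of Section~\ref{sec:proof} is unchanged. So Theorem~\ref{thm:main} holds for both ensembles with the same constant, for $x=m+r\xi$ with any $m\in\mathbb R$ and $r>0$.

\section{Proof of Theorem \ref{thm:edge}}\label{sec:edge}

We first find the leading part of the recursion \eqref{eq:rec}. For real arguments put
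\begin{gather*}
\hat\omega(y)=\tfrac14y_+,\qquad \hat Q_k(a)=\tfrac18(k^2-a^2)_+,\\
\hat R_{k,j}(a)=j\bigl[\hat\omega(k+j-a)-\hat\omega(|k-j|-a)\bigr].
\end{gather*}
Set $V_0(y)=b/2$ and $V_0(y,y')=y\,\delta(y-y')$, and let $V_0=0$ for $\ell\ge3$. For $d\ge1$ define $V_d$ by \eqref{eq:rec}, using the kernels $\hat\omega,\hat Q,\hat R$ and integrating $a,a'$ over $(0,\infty)$ instead of summing. By induction, $V_d$ is homogeneous of degree $3d$, and for $d\ge1$ it is Lipschitz on bounded subsets of $[0,\infty)^\ell$. It depends on no parameter other than $\theta$.

\begin{lemma}\label{lem:top}
For fixed $d\ge1$,
\[
A_d(\bk)=\bigl(\sigma_+^d+(-1)^K\sigma_-^d\bigr)V_d(\bk)+O(K^{3d-1}).
\]
\end{lemma}
\begin{proof}
For $d=0$ and $\ell=1$ the formula holds with no error. By \eqref{eq:omega}, with sums over $s=\pm1$,
\begin{align*}
\omega(k-a-a')&=\sum_s\sigma_s\,s^{k+a+a'}\,\hat\omega(k-a-a')+O(1),\\
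Q_k(a)&=\sum_s\sigma_s\,s^{k+a}\,\hat Q_k(a)+O(K),\\
R_{k,k_j}(a)&=\sum_s\sigma_s\,s^{k+k_j+a}\,\hat R_{k,k_j}(a)+O(K).
\end{align*}
All terms here vanish unless $a,a'\le K$. Insert these formulas into \eqref{eq:rec}. Replace each factor $A_{d'}$ of total index $K'$ by $\sum_{s'}\sigma_{s'}^{d'}s'^{K'}V_{d'}$, except for the two-point factors $A_0$, which we keep. Such a factor has size $O(K)$ and removes one summation, exactly as the delta function in $V_0$ removes one integration. Each error term is smaller by a factor $K$ than the bound for the corresponding main term, so the errors total $O(K^{3d-1})$.

After division by $K^{3d}$, each remaining expression is either a value of a Lipschitz function or a Riemann sum of mesh $1/K$ for one, possibly with signs. Every replaced factor shares a free summation variable with the kernel. If its sign $s'$ differs from the sign $s$ of the kernel, then the summand alternates in this variable. Pairing consecutive values shows that the sum is $O(K^{3d-1})$.

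If all signs equal $s$, the powers of $s$ and $\sigma_s$ combine to $\sigma_s^d\,s^K$. This is also true when a factor $A_0(y,y')$ is present, since $s^{y+y'}=1$ on its support. The Riemann sum equals the corresponding integral up to $O(K^{3d-1})$, and these integrals add up to $V_d(\bk)$.
\end{proof}

Let $\gamma_t(y)=(4\pi t)^{-1/2}e^{-y^2/4t}$, and define
\[
\mathcal A_{-1}(t)=\frac1{2\sqrt\pi\,t^{3/2}},\qquad \mathcal A_d(t)=\int_{(0,\infty)^\ell}V_d(y)\prod_j\gamma_{t_j}(y_j)\,\dif y\quad(d\ge0).
\]
These functions are homogeneous of degree $3d/2$.

\paragraph{Proof of (a).}
For $d=-1$, apply Laplace's method to
\[
\sw(x^n)=\int_{-2}^2(m+r\xi)^n\,\frac{\sqrt{4-\xi^2}}{2\pi\sigma(\xi)}\,\dif\xi .
\]
The endpoint $\xi=-2$ contributes to the leading order only if $m=0$.

Let $d\ge0$, and let $S^{(j)}$ be independent copies of $S_{\lambda_j}$. By \eqref{eq:HA},
\[
\rho^{-n}H_d(\lambda)=\mathbb E\bigl[A_d(S^{(1)},\dots,S^{(\ell)});\ \text{all }S^{(j)}>0\bigr].
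\]
One step of the walk has variance $2r/\rho$. So $S^{(j)}/\sqrt\Lambda$ converges to the law with density $\gamma_{t_j}$, and all its moments stay bounded. If $m=0$, the sum of the $S^{(j)}$ has the parity of $n$. If $m>0$, then $|m-2r|<\rho$, and for every real $w$
\[
\mathbb E\bigl[(-1)^{S^{(j)}}e^{\mathrm iwS^{(j)}/\sqrt\Lambda}\bigr]=\Bigl(\frac{m-2r\cos(w/\sqrt\Lambda)}\rho\Bigr)^{\lambda_j}\longrightarrow0 .
\]
So in this case the parities are asymptotically uniform and independent of the rescaled positions. Lemma~\ref{lem:top} and \eqref{eq:A0} now give (a), except when $(d,\ell)=(0,2)$.

In that case $\rho^{-n}H_0(\lambda)=\sum_aa\,\mathbb P(S^{(1)}=a)\,\mathbb P(S^{(2)}=a)$. By the local limit theorem and \eqref{eq:unimodal}, this equals $(1+\epsilon)\int_0^\infty y\,\gamma_{t_1}(y)\gamma_{t_2}(y)\,\dif y+o(1)$, as required.

\paragraph{Proof of (b).}
Apply (a) to any fixed parameters with $m>0$, and compare with Theorem~\ref{thm:main}(a). This gives $|\mathcal A_d(t)|\le C(t)^dd^{-d/2}$ for $d\ge1$. Hence $\widetilde{\mathcal K}=\sum_d\mathcal A_d$ converges absolutely.

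Take $\Lambda=(N/\sigma_+)^{2/3}$, so that $n^{3/2}/N$ has a finite limit $\zeta$. By Theorem~\ref{thm:main}(b), the tail of $\rho^{-n}\kappa_\lambda$ starting at order $d$ has upper limit at most $(C\zeta)^dd^{-d/2}e^{C\zeta^2}$. This tends to $0$ as $d\to\infty$. We may therefore sum (a) over $d$, and we obtain
\begin{equation}\label{eq:limit}
\rho^{-n}\kappa_\lambda=\widetilde{\mathcal K}(t)+\epsilon\,\widetilde{\mathcal K}\bigl((\sigma_-/\sigma_+)^{2/3}t\bigr)+o(1).
\end{equation}

It remains to show that $\widetilde{\mathcal K}=\mathcal K$. By Section~\ref{subs:gauss}, the same argument proves \eqref{eq:limit} for the Gaussian ensemble with $m=0$, $r=1$, $\rho=2$ and $\sigma_\pm=1$. For this ensemble, \cite[Theorem 2.8 and Corollary 2.12]{GS} state that
\[
\frac12\sum_{i=0,1}\tr(X/2)^{\lfloor2tN^{2/3}\rfloor-i}\longrightarrow Z(t),
\]
jointly for finitely many $t>0$, in distribution and in the sense of moments. Average \eqref{eq:limit} over the $2^\ell$ choices $\lambda_j=\lfloor2t_jN^{2/3}\rfloor-i_j$ with $i_j\in\{0,1\}$. The term with $\epsilon=(-1)^n$ cancels, and we get $\widetilde{\mathcal K}=\mathcal K$.

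\paragraph{Proof of (c).}
The case $d=-1$ is clear. Recall that $2g=d+2-\ell$. In \eqref{eq:rec}, the term (i) lowers $2g$ by two and the term (ii) lowers it by one. The term (iii) preserves the genus, and in (iv) the two genera add up to $g$. The parameter $b$ occurs explicitly only in (ii) and in $V_0(y)$, for which $2g=1$. Hence
\[
V_d=(\operatorname{sgn}b)^{2g}\,\widetilde V_d,
\]
where $\widetilde V_d$ solves the same recursion with $b$ replaced by $|b|$ and $\theta^{-1}$ unchanged, and we read $\operatorname{sgn}0$ as $1$. All kernels of this recursion are nonnegative, so $\widetilde V_d\ge0$.

Suppose that $b\ne0$ or that $2g$ is even. We claim that $\widetilde V_d>0$ on $(0,\infty)^\ell$ for $d\ge\max(1,\ell-2)$. A direct computation gives $\widetilde V_1(y_1,y_2,y_3)=y_1y_2y_3/2$. In all other cases positivity follows by induction, from the term (iii) if $\ell\ge2$ and from the term (i) if $\ell=1$. Together with the explicit $V_0$, this shows that $\mathcal A_d(t)\ne0$.

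Finally, let $\ell=1$ and let $g\ge1$ be an integer. Replacing $|b|$ by $0$ while keeping the factor $\theta^{-1}$ in (i) can only decrease $\widetilde V_d$. The result is $\theta^{-g}$ times the function $V_d$ for $\theta=1$. For $\theta=1$ one has $\mathcal K(t)=e^{t^3/12}/(2\sqrt\pi\,t^{3/2})$ by \cite{Ok2}; see also \cite[Proposition 2.13]{GS}. Comparing homogeneous terms in (b) gives the stated inequality. For $g=0$ it is the definition of $\mathcal A_{-1}$. \qed

\section{Conclusion and open problems}\label{sec:concl}

The Hurwitz expansion of the Jacobi correlators holds with an explicit remainder for every Dyson index. It is asymptotic for degrees $o(N^{2/3})$, and this range is optimal when both edges are soft.

\paragraph{Structural interpretation.}
In the Chebyshev basis the parameters $p,q,c_A,c_B$ enter the recursion only through the three bounded numbers $\sigma_+$, $\sigma_-$ and $1/c$ in \eqref{eq:omega}. The factor $\rho^n$, which in \eqref{eq:sushkov} arises from cancellations, comes entirely from the change of basis \eqref{eq:HA}. Each step of the recursion costs a factor of order $K^3$, and the random walk makes $K$ of order $\sqrt n$. This produces the parameter $n^{3/2}/N$.

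\paragraph{Open problems.}
\begin{enumerate}
\item If $m>0$ and $c_B=1$, the dominant edge is hard and $\sigma_+=0$. Theorem~\ref{thm:main} still holds, but we do not claim that it is sharp there. Can one prove a bound, to all orders, that interpolates between the soft and the hard edge?
\item Theorem~\ref{thm:edge}(a) concerns a fixed $d$. How fast may $d$ grow with $n$ before these asymptotics fail?
\item Is there a sign-reversing involution on monotone factorizations that turns \eqref{eq:sushkov} into the recursion \eqref{eq:rec}?
\end{enumerate}

\end{document}
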